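# MONOTROPIC PROGRAMMING: EXACT REPRESENTATION OF SMOOTH STRONGLY CONVEX FUNCTIONS OUTSIDE A SMALL SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $F$ be a function of $d$ variables with positive definite Hessian and Hölder continuous derivatives of order $2d$ near a compact convex set $K$. We construct a monotropic program whose optimal value, as a function of the right side, equals $F$ on $K$ outside a set of measure $\eta$ and is within $\eta$ of $F$ throughout $K$. For fixed $F$ and $K$, the program has $O(\log\log(1/\eta))$ variables. The order $2d$ is sharp when $d\ge2$. At every lower order of smoothness there is a strongly convex function that no monotropic program matches on any set of positive measure.

## 1. INTRODUCTION

A convex program can be monotropic without looking so. Quadratic and polyhedral objectives become separable once auxiliary variables and linear constraints are introduced, and so does the logarithm of a sum of exponentials. Rockafellar [8] showed what such a formulation provides: descent along finitely many elementary directions, and a symmetric duality with no constraint qualification. We ask how much of smooth convex programming can be formulated this way.

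By a *value function of size $n$* we mean a function

$$p(w)=\inf_y\ \sum_{j=1}^n f_j(\ell_j(w,y)),\qquad w\in\mathbb R^d, \tag{1.1}$$

where the $\ell_j$ are linear and the $f_j$ are closed proper convex functions on $\mathbb R$. In terms of $x_j=\ell_j(w,y)$, this is the optimal value in the monotropic program

$$\text{minimize }\sum_{j=1}^n f_j(x_j)\quad\text{subject to } x\in Bw+\mathcal C, \tag{P}$$

where $B$ is a matrix and $\mathcal C$ is a subspace. Sizes add when value functions are added. They are unchanged by positive scaling and by affine substitution in $w$.

One might expect these functions to be rare, since all their nonlinearity is one-dimensional. Theorem 1 says that every $F$ with positive definite Hessian and Hölder continuous derivatives of order $2d$ is one of them, on a given compact convex set less a subset of measure $\eta$. The size is $O(\log\log(1/\eta))$. Theorem 2 says that for $d\ge2$, with any lower order of smoothness, agreement on even one set of positive measure can be impossible.

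The standard approximation of a smooth strongly convex function by a maximum of affine functions takes on the order of $\eta^{-d/2}$ pieces. Ben-Tal and Nemirovski [2] used auxiliary variables to reach size $O(\log(1/\eta))$ for conic quadratic constraints, by exploiting their symmetry.

For general functions the closest results come from the theory of superpositions. Kolmogorov [4] expressed every continuous function on a cube by addition and continuous functions of one variable. Maiorov and Pinkus [6] derived from this approximating networks of fixed size. The functions involved there are not convex and can be very irregular [9], and Vitushkin showed that some loss of smoothness is unavoidable (see [10]). These constructions do not produce convex programs. In a superposition, information passes in one direction. In (P), each term exerts a force on its own argument, and all the forces have to balance. Arranging that balance is the main work below.

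Several ideas are borrowed. Numbering separated cubes by a sum of functions of one variable is Kolmogorov's device. Storing Taylor data in digits follows [5] and [12]. Exactness outside a small set is in the spirit of Alberti's theorem [1]. The lower bound follows the counting method of Vitushkin and Warren [11], combined with a one-dimensional estimate like that in [3].

We do not prove that $\eta=0$ can be reached with finitely many variables, or that the rate $\log\log(1/\eta)$ is optimal. The case of exactly $2d$ continuous derivatives is also left open. Our costs $f_j$ are finite and differentiable, but they carry all the information in $F$ and may have infinitely many pieces. The results concern the scope of the monotropic model, and no gain in running time is claimed.

In §2 we replace minimization by stationarity. In §3 one scale of $F$ is represented with a bounded number of variables. In §4 a bounded number of variables handles all the remaining scales together. The lower bound is in §5.

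## 2. VALUE FUNCTIONS AND STATIONARY POINTS

Let $R=2d$ and $I=[0,1]^d$. We write $C^{R,\alpha}$ for the usual Hölder class, and $[h]_\alpha$ for the $\alpha$-Hölder seminorm of the derivatives of $h$ of order $R$.

**Theorem 1:** *Let $0<\alpha<1$, and let $K\subset\mathbb R^d$ be compact and convex. Suppose $F$ is of class $C^{2d,\alpha}$, with positive definite Hessian, on a neighborhood of $K$. For each $\eta\in(0,1/3)$ there is a strongly convex value function $p$, with finite differentiable costs, such that*

(a) *$p=F$ on $K$ outside a set of Lebesgue measure at most $\eta$;*

(b) *$|p-F|\le\eta$ everywhere on $K$;*

(c) *the size of $p$ is at most $C_1+C_2\log\log(1/\eta)$.*

*Here $C_1$ is independent of $\eta$, and $C_2$ depends only on $d$ and $\alpha$.*

The proof will be completed in §4. Our first step is to dispose of convexity. A *ridge Lagrangian* is a function

$$L(w,y,\lambda)=\sum_{j=1}^N\varphi_j(\ell_j(w,y,\lambda))-\lambda\cdot y, \tag{2.1}$$

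with $\ell_j$ linear and $\varphi_j\in C^1(\mathbb R)$, not necessarily convex. Its *pattern* is the list of forms $\ell_j$. Its *curvature* is the largest Lipschitz constant of the $\varphi_j'$. Say that $L$ *realizes* $g$ at $w$ if $L(w,\cdot,\cdot)$ has a stationary point with value $g(w)$. Adding Lagrangians in disjoint auxiliary variables adds the values realized.

**Proposition 1:** *For each pattern there is $\kappa>0$ with the following property. If $L$ has that pattern and curvature at most $\kappa$, there is a value function of size $2N+d$ which equals $\frac12|w|^2+g(w)$ wherever $L$ realizes $g$. Its costs are finite and differentiable.*

**Proof:** Write $\ell=(\ell_1,\dots,\ell_N)$. For small $\kappa$, the expression

$$\tfrac12|w|^2-\lambda\cdot y+\kappa|\ell(w,y,\lambda)|^2+x\cdot\ell(w,y,\lambda) \tag{2.2}$$

has a unique stationary point in $(y,\lambda)$, because $\lambda\cdot y$ is nondegenerate. The stationary value $S(w,x)$ is a quadratic form. As $\kappa\to0$, it tends to a form that equals $\frac12|w|^2$ when $x=0$. We can therefore fix $\kappa$ so that $S+|x|^2/(6\kappa)$ is positive definite, and hence a sum of $N+d$ squares of linear forms.

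The derivative of $e_j(t)=\kappa t^2-\varphi_j(t)$ has difference quotients in $[\kappa,3\kappa]$. It follows that

$$f_j(x_j)=\max_t\{-x_jt-e_j(t)\}$$

is finite and differentiable, and that $f_j(x_j)-x_j^2/(6\kappa)$ is convex. Thus $S(w,x)+\sum_j f_j(x_j)$ is a sum of $2N+d$ convex functions of linear forms. Let $p(w)$ be its infimum in $x$.

Suppose $(y,\lambda)$ is stationary for $L$. Put $t=\ell(w,y,\lambda)$ and $x_j=\varphi_j'(t_j)-2\kappa t_j$. Then $(y,\lambda)$ is stationary for (2.2), so $\nabla_xS=t$. The maximum defining $f_j(x_j)$ is attained at $t_j$, so $f_j'(x_j)=-t_j$. Hence $x$ is a minimizer, and substitution gives $p(w)=\frac12|w|^2+L(w,y,\lambda)$. ∎

We shall often prescribe an auxiliary variable by a Lipschitz function $\psi$ of a linear form $t$. Take $\Psi'=\psi$ and include in $L$ the term

$$\tfrac12[\Psi(t+\lambda)-\Psi(t-\lambda)]-\lambda y. \tag{2.3}$$

We call this the *command* $y=\psi(t)$. Its curvature is at most the Lipschitz constant of $\psi$. At $y=\psi(t)$ it has two properties.

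(i) If $\lambda=0$, it vanishes with all its first partial derivatives.

(ii) If $\psi$ is affine between $t-\lambda$ and $t+\lambda$, it vanishes with its $\lambda$-derivative, and its $y$-derivative is $-\lambda$.

A command $y=\sum_i\psi_i(t_i)$ is formed by adding several brackets with the same $\lambda$.

The next fact reduces Theorem 1 to small perturbations of a quadratic. By an affine change of variables, assume $K\subset\operatorname{int}I$.

**Proposition 2:** *There are $c>0$ and a compact convex neighborhood $K'\subset I$ of $K$ on which one can write*

$$F=G+c(|w|^2+h).$$

*Here $G$ is a value function with finite differentiable costs, and the norm of $h$ in $C^{R,\alpha/2}(I)$ can be made arbitrarily small with $c$ and $K'$ fixed.*

**Proof:** Choose $c$ so that $F_0=F-c|w|^2$ is convex near $K$. All approximations below are on fixed smaller neighborhoods of $K$. Fix a nonnegative mollifier $\omega$ for which $F_0*\omega$ is close to $F_0$ in $C^{R,\alpha/2}$. Approximate $F_0$ uniformly by

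$$M(w)=\epsilon\log\sum_i e^{a_i(w)/\epsilon}=\min_t\Big\{t-\epsilon+\epsilon\sum_i e^{(a_i(w)-t)/\epsilon}\Big\},$$

with finitely many affine $a_i$. This is a smooth value function. Since $\omega$ is fixed, $M*\omega$ is close to $F_0*\omega$ in $C^{R+1}$. A Riemann sum $G$ for $M*\omega$ is close to it in the same norm, and is a positive combination of translates of $M$. Let $h$ be $(F_0-G)/c$ times a fixed cutoff equal to $1$ on $K'$. ∎

## 3. ONE SCALE AT A TIME

In this section and the next, $r=R+\alpha$. Unnamed constants depend only on $d$ and $\alpha$ until we return to $F$ at the end of §4.

Let $H$ be the polynomial with $H(0)=0$, $H(1)=1$, and $H'$ proportional to $t^{R+1}(1-t)^{R+1}$. Put $\chi(t)=H(1-|t|)$ on $[-1,1]$ and $\chi=0$ elsewhere. Then $\chi\in C^{R+1}$, and its integer translates sum to $1$. Consider a function

$$g(w)=\sum_{k\in\{0,\dots,N\}^d}P_k(Nw-k)\prod_{i=1}^d\chi(Nw_i-k_i), \tag{3.1}$$

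where the $P_k$ are polynomials of degree at most $R$ with coefficients bounded by $a$.

**Proposition 3:** *There are $n_0$ and $c_0>0$, depending only on $d$, such that if $a\le c_0N^{-2d}$, then $\frac12|w|^2+g$ agrees on all of $I$ with a value function of size $n_0$.*

**Proof:** We realize $g$ with a fixed pattern and small curvature, and then apply Proposition 1. It is enough to treat the terms with $k$ in one residue class modulo $4$.

For $k_i$ in its class, write $t_i=Nw_i-k_i\in[-2,2]$. Define continuous functions of $w_i$ by linear interpolation in this table.

| $t_i$ | $-2$ | $-1$ | $0$ | $1$ | $2$ |
|---|---|---|---|---|---|
| $e_i$ | $0$ | $0$ | $1$ | $1$ | $0$ |
| $\bar e_i$ | $0$ | $1$ | $1$ | $0$ | $0$ |
| $s_i$ | $0$ | $-1$ | $0$ | $1$ | $0$ |
| $b_i$ | $k_i-2$ | $k_i$ | $k_i$ | $k_i$ | $k_i+2$ |

Where all $|t_i|<1$, the $k$th term of (3.1) is the polynomial

$$U_k=P_k(s)\prod_iH(e_i)H(\bar e_i).$$

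Its degree is bounded by a constant $m_0$. Each of its monomials is divisible by every $e_i^2$ and every $\bar e_i^2$.

Put $\tau=c_1N^{-d}$, where $c_1\le1$ will be a small constant. Let $Y(w)$ have the $4d$ components

$$\tau e_i,\quad \tau\bar e_i,\quad \tau s_i,\quad (2m_0+5)\tau(N+1)^{i-1}b_i .$$

Each is a function of one $w_i$ with Lipschitz constant $O(c_1)$. Introduce corresponding variables $y$, and let $A$ be the sum of those of the last kind. Where all $|t_i|<1$, the value of $A$ at $Y(w)$ is a number $A_k$. These numbers are at least $(2m_0+5)\tau$ apart.

Consider a monomial of degree $m$, with coefficient $u_k$ in $U_k$. Choose a smooth $\varphi$ such that, for every $k$,

$$\varphi(t)=\frac{u_k}{m!}\Big(\frac{t-A_k}{\tau}\Big)^m\quad\text{when }|t-A_k|\le(m_0+1)\tau .$$

Disjoint cutoffs achieve this with $|\varphi''|=O(a/\tau^2)$. List the variables $y_{j_1},\dots,y_{j_m}$ corresponding to the factors of the monomial, with repetitions, and form

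$$\sum_{J\subset\{1,\dots,m\}}(-1)^{m-|J|}\,\varphi\Big(A+\sum_{\nu\in J}y_{j_\nu}\Big). \tag{3.2}$$

Let $\Phi(y)$ be the sum of these mixed differences over all the monomials.

If all $|t_i|<1$, then near $Y(w)$ the function $\Phi$ equals $U_k(y/\tau)$ and is independent of $A$. Otherwise some $e_i$ or $\bar e_i$ is zero. Each mixed difference then has two zero steps, so $\Phi$ and $\nabla\Phi$ vanish at $Y(w)$. In both cases $\Phi(Y(w))$ is the required value.

Add to $\Phi$ the commands $y_j=Y_j(w_i)$. Take $y=Y(w)$ and $\lambda=\nabla\Phi(y)$. By (ii), this is a stationary point with the same value, provided $|\lambda_j|$ is at most the distance from $w_i$ to the nearest corner of $Y_j$.

Only the case where all $|t_i|<1$ needs checking, and there the multipliers of the last kind are zero. The derivatives of $U_k$ in $e_i$ and $\bar e_i$ vanish when $t_i\in\{-1,0,1\}$. Its derivative in $s_i$ vanishes when $t_i=\pm1$. Hence $|\lambda_j|$ is at most $O(aN/\tau)$ times the distance in question.

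The pattern depends only on $d$, and the curvature is $O(c_1+c_0/c_1^2)$. Also $aN/\tau\le c_0/c_1$. Choose first $c_1$ and then $c_0$ small enough. ∎

Fix $\vartheta>1$ with $2d\vartheta<r$, and let $N_l=\lceil2^{\vartheta^l}\rceil$.

**Proposition 4:** *Suppose the norm of $h$ in $C^{R,\alpha}(I)$ is sufficiently small. For every $J$ there is $h_J$ such that $\frac12|w|^2+h-h_J$ agrees on $I$ with a strongly convex value function of size $n_0J+d$, and*

$$[h_J]_\alpha\le C^{J+1},\qquad |\partial^\beta h_J|\le C^{J+1}N_J^{|\beta|-r}\quad(|\beta|\le R). \tag{3.3}$$

**Proof:** Let $\mathcal I_Nh$ be (3.1) formed with the Taylor polynomials of $h$ at the points $k/N$. Taylor's theorem and the product rule give

$$|\partial^\beta(h-\mathcal I_Nh)|\le CN^{|\beta|-r}[h]_\alpha,\qquad [h-\mathcal I_Nh]_\alpha\le C[h]_\alpha .$$

Set $h_0=h$, $g_l=\mathcal I_{N_l}h_{l-1}$ and $h_l=h_{l-1}-g_l$. Then (3.3) holds with an additional factor $\|h\|$. Since $N_l\le2N_{l-1}^\vartheta$ and $2d\vartheta<r$, the coefficients in $g_l$ are at most

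$$C^lN_{l-1}^{-r}\|h\|\le C'2^{-l}N_l^{-2d}\|h\|.$$

For small $\|h\|$, Proposition 3 therefore applies to every $2^lg_l$. Finally,

$$\tfrac12|w|^2+h-h_J=2^{-J-1}|w|^2+\sum_{l=1}^J2^{-l}\big(\tfrac12|w|^2+2^lg_l\big).\qquad∎$$

This already gives uniform approximation with size $O(\log\log(1/\eta))$. To obtain equality, infinitely many scales must share the same variables.

## 4. ALL REMAINING SCALES AT ONCE

Our goal is the following statement, in which the size is independent of the scale.

**Proposition 5:** *There are $n_1$ and $c_2>0$, depending only on $d$ and $\alpha$, with this property for all sufficiently small $\rho_*>0$. If $g\in C^{R,\alpha}(I)$ satisfies*

$$[g]_\alpha\le1,\qquad|\partial^\beta g|\le\rho_*^{\,r-|\beta|}\quad(|\beta|\le R),$$

*then $\frac12|w|^2+g$ agrees with a value function of size $n_1$ on $I$ outside a set of measure at most $\rho_*^{c_2}$.*

We shall produce $g$ by shifting the arguments of a few functions of one variable. The forces acting on the shifts are not zero, so commands alone cannot hold them in place. Proposition 7 supplies a device that can.

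**Scales.** Fix an integer $k$ with $k\alpha\ge2d+14$. With each small power of two $\delta$, associate the powers of two

$$\rho=\delta^k,\qquad \gamma=\delta^2(\delta\rho)^d,\qquad \tau=\delta^2\gamma,\qquad \sigma=\tau^2/\rho .$$

They satisfy

$$\tau\le\delta^5\rho^d,\qquad \sigma\le\delta^5\tau,\qquad \rho^{r-1}\le\delta^6\sigma. \tag{4.1}$$

Take $\delta_l=2^{-\nu_l}$, where $\nu_{l+1}=\lfloor(1+1/k)\nu_l\rfloor$ and $\rho_*\le\rho_1\le2^k\rho_*$. The *cubes of level $l$* are the half-open dyadic cubes of side $\delta_l\rho_l$ in $I$.

On such a cube $Q$, let $P_l$ be the Taylor polynomial of $g$ of degree $R$ at the lower corner $w_Q$. Put $P_0=0$ and $g_l=P_l-P_{l-1}$, so that $g=\sum_l g_l$ on $[0,1)^d$. Since $\delta_{l-1}\rho_{l-1}\le\rho_l$ for $l\ge2$, Taylor's theorem and the hypothesis show that

$$g_l\text{ is, on }Q,\text{ a polynomial in }(w-w_Q)/\rho_l\text{ with coefficients }O(\rho_l^r). \tag{4.2}$$

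Split the levels into residue classes modulo a large constant. It suffices to realize the sum over each class. After renumbering one class, and calling its sum $g$, we retain (4.2) and have

$$\delta_l^{\,b}\le\delta_{l+1}\le\tau_l^3 \tag{4.3}$$

for a constant integer $b$. In particular, $\delta_{l+1}\le\delta_l^5\sigma_l$ and $\delta_{l+1}\le\rho_l^R$. Each of the five quantities of one level is an integer multiple of each quantity of the next level.

We omit the level index when there is no ambiguity. Subscripts $\le l$, $<l$ and $>l$ denote partial sums. Throughout, $\delta_1$ is as small as necessary.

Choose a finite set of nonzero integer vectors $a$ such that, for each $j\le R$, the powers $(a\cdot w)^j$ span the forms of degree $j$. Let $E_0$ consist of the $w\in I$ for which, at every level and for all $i$ and $a$,

$$\operatorname{dist}(w_i,\delta\rho\mathbb Z)\ge\delta^2\rho,\qquad \operatorname{dist}(a\cdot w,\rho\mathbb Z)\ge(|a|_1+2)\delta\rho . \tag{4.4}$$

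Its complement in $I$ has measure $O(\delta_1)$.

**Tables.** For $w$ in the level $l$ cube $Q$, put

$$\xi_l=\delta^2\sum_{i=1}^d(\delta\rho)^{i-1}(w_Q)_i,\qquad \xi=\sum_l\xi_l .$$

By (4.4), $(w_Q)_i$ is a $1/\delta$-Lipschitz function of $w_i$ on $E_0$. Lipschitz functions on subsets of $\mathbb R$ extend with the same constant. Thus $\xi=\sum_i\psi_i(w_i)$ on $E_0$, with Lipschitz constants $O(\delta_1)$.

The number $\xi_l$ lies in $\gamma\mathbb Z\cap[0,\delta^2)$ and determines $Q$, while $\xi_{<l}\in\delta^2\mathbb Z$. Different cubes of level $l$ therefore have values of $\xi_{\le l}$ at least $\gamma$ apart. Moreover $0\le\xi_{>l}<\gamma/4$. Two consequences follow, for quantities $z_l$ and $\omega_l$ that depend only on the cube of level $l$.

(A) If $z_l=O(\delta_l\gamma_l)$, then $\sum_l z_l$ is an $O(\delta_1)$-Lipschitz function of $\xi$ on $E_0$. To see this, compare two points at the first level where their cubes differ.

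(B) If $\omega_l=O(\delta_l\gamma_l^2)$, there is $\Theta\in C^2(\mathbb R)$ with $|\Theta''|=O(\delta_1)$ such that $\Theta(\xi)=\sum_l\omega_l$ and $\Theta'(\xi)=0$ on $E_0$. For each cube, take a bump equal to $\omega_l$ within $\gamma/4$ of $\xi_{\le l}$ and zero beyond $\gamma/2$, and add these bumps.

**Shifts.** Let $B_j$ be the monic Bernoulli polynomial of degree $j$. Let $\tilde B_j$ be its periodic extension from $[0,1)$, which is Lipschitz for $j\ge2$. For $2\le j\le R$ define

$$\varphi_j(t)=\sum_l\frac{\delta_l\rho_l^2}{j+1}\tilde B_{j+1}(t/\rho_l),\qquad\text{so that}\qquad \varphi_j'(t)=\sum_l\delta_l\rho_l\tilde B_j(t/\rho_l).$$

For a vector $W$ with components $W^{a,j}$ and $W^\beta$, put

$$\Pi(w,W)=\sum_{a,j}\big[\varphi_j(a\cdot w+W^{a,j})-\varphi_j(a\cdot w)\big]+\delta_1\sum_{|\beta|\le R}W^\beta w^\beta . \tag{4.5}$$

The last sum is a combination of powers of fixed linear forms, which we cut off outside a large fixed interval. Thus $\Pi$ is a sum of the kind allowed in (2.1), with a fixed pattern and curvature $O(\delta_1)$.

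**Proposition 6:** *To each level $l$ cube $Q$ meeting $E_0$ one can assign a vector $W_l$ whose entries lie in $\rho_{l+1}^{R+1}\mathbb Z$ and have absolute value at most $\delta_l^2\sigma_l$, so that*

$$\Pi(w,W_{\le l})=g_{\le l}(w)+\epsilon_l(w)\quad\text{on }Q. \tag{4.6}$$

*Here $\epsilon_l$ is a polynomial in $w$ of degree at most $R$, with coefficients bounded by $\rho_{l+1}^{R+1}$.*

**Proof:** We use induction, starting from $W=0$ and $\epsilon_0=0$. We also maintain $W_l^{a,j}\in\rho_{l+1}\mathbb Z$.

By (4.4), the fractional part $s_a$ of $a\cdot w/\rho$ is affine on $Q$. Removing homogeneous parts in descending order of degree, we obtain from (4.2)

$$g_l=\sum_{a,j}c_{a,j}B_j(s_a)+\text{an affine function}.$$

Here $c_{a,j}=O(\rho^r)$, and the affine function has coefficients $O(\rho^{r-1})$ in $w$. Let $W_l^{a,j}$ be $c_{a,j}/(\delta\rho)$ rounded to $\rho_{l+1}\mathbb Z$. It is $O(\rho^{r-1}/\delta)$.

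Consider the change in $\Pi$ when these entries are added to $W_{<l}$. The terms of $\varphi_j$ of level greater than $l$ contribute nothing, by periodicity. For a level $i\le l$, both the old and the new shift are within $\delta_i\rho_i$ of the same multiple of $\rho_i$. By (4.4), both arguments stay in one polynomial piece of that level as $w$ ranges over $Q$. The change is therefore a polynomial in $w$ of degree at most $R$.

At level $l$ the change is the sum over $a,j$ of

$$\delta\rho\,W_l^{a,j}B_j(s_a)+\delta\,(W_l^{a,j})^2V_{a,j}(s_a),$$

where $V_{a,j}$ has bounded coefficients and degree less than $R$. The coefficients in $w$ of the discrepancy in (4.6) now have five sources:

- the affine function gives $O(\rho^{r-1})$;
- rounding gives $O(\rho_{l+1}\rho^{-R})=O(\rho^r)$;
- the terms with $V_{a,j}$ give $O(\rho^{2r-1-R}/\delta)=O(\rho^{r-1}/\delta)$;
- the levels $i<l$ give $O(\rho_{l-1}^{-R}\rho^{r-1}/\delta)=O(\rho^{r-1}/\delta^2)$;
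- the previous error $\epsilon_{l-1}$ gives $O(\rho^r)$.

Cancel this discrepancy by the entries $W_l^\beta$, rounded to $\rho_{l+1}^{R+1}\mathbb Z$. Since $\delta_1\ge\delta$, all entries of $W_l$ are $O(\rho^{r-1}/\delta^3)$. By (4.1) they are at most $\delta^2\sigma$. ∎

Put $W(w)=\sum_lW_l$ and $\mu(w)=\nabla_W\Pi(w,W(w))$. Then $\Pi(w,W(w))=g(w)$ on $E_0$. The vector $\mu$ is the force that has to be balanced. Because $\nabla\Pi$ is $O(\delta_1)$-Lipschitz,

$$\text{each }\mu_i\text{ varies by at most }\delta\rho\text{ on }Q\cap E_0. \tag{4.7}$$

Also, (4.6) and (4.1) give

$$\mu\cdot W_l=\Pi(w,W_{\le l})-\Pi(w,W_{<l})+O(\delta^4\sigma^2)=O(\delta^2\sigma\rho). \tag{4.8}$$

This is smaller by a factor $\rho$ than the bound on $W_l$. That cancellation is what lets us reach the order $2d$.

**Holding the shifts in place.** Write $\langle t\rangle_s$ for $t$ minus the nearest multiple of $s$. Call $t$ *regular* if, at every level,

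$$|\langle t\rangle_\rho|\le(\tfrac12-3\delta)\rho,\qquad|\langle t\rangle_\tau|\le(\tfrac12-3\delta)\tau .$$

**Proposition 7:** *Let $0<u_l\le\delta_l^3\sigma_l$. There are functions $U,V,\psi$ on $\mathbb R$, with $U',V',\psi$ all $O(\delta_1)$-Lipschitz, for which*

$$\Lambda(t,z,A)=U(t+z)-U(t)-V(A+z)+V(A)$$

*has the following property. Let $m_l$ be integers with $|m_l|\le1/\delta_l$, and put $z_l=m_l\tau_l$ and $T_l=m_lu_l$. If $t$ is regular, $z=\sum_l z_l$, and $A=\psi(t+z)$, then*

$$\Lambda_z=\Lambda_A=0,\qquad \Lambda_t=\sum_lT_l,\qquad \Lambda=\sum_lT_l\big(\langle t\rangle_{\rho_l}+\tfrac12z_l\big). \tag{4.9}$$

**Proof:** At a given level, for $s\in\{\rho,\tau,\sigma\}$, let $q_s$ be the $s$-periodic $C^1$ function that equals $\frac12t^2$ for $|t|\le(\frac12-\delta)s$ and has affine derivative on each remaining interval. Its derivative is $1/\delta$-Lipschitz. Define $U,V,\psi$ by summing over the levels

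$$U_l=\frac u\tau(q_\rho-q_\tau),\qquad V_l=\frac u\sigma(q_\tau-q_\sigma),\qquad \psi_l=\frac\sigma\tau(q_\rho'-q_\tau').$$

The Lipschitz bounds follow from (4.1). The series for $U$ and $V$ can be differentiated term by term.

Fix a level and put $\zeta=z_{>l}$. We have $z_{<l}\in\rho\mathbb Z$, $z_l\in\tau\mathbb Z$, $|z_l|\le\delta^4\rho$ and $|\zeta|\le\delta\sigma$. By regularity,

$$\langle t+z\rangle_\rho=\langle t\rangle_\rho+z_l+\zeta,\qquad \langle t+z\rangle_\tau=\langle t\rangle_\tau+\zeta .$$

Both $t$ and $t+z$ lie in the central quadratic pieces of $q_\rho$ and $q_\tau$. The number

$$\nu=(\langle t\rangle_\rho+z_l-\langle t\rangle_\tau)/\tau$$

is an integer. Direct calculation gives

$$U_l'(t+z)=u\nu,\qquad U_l'(t)=u\nu-T_l,\qquad \psi_l(t+z)=\sigma\nu,$$

$$U_l(t+z)-U_l(t)=T_l\big(\langle t\rangle_\rho+\tfrac12z_l\big)+u\nu\zeta .$$

The earlier levels contribute a multiple of $\tau$ to $A$, and the later levels contribute at most $\delta\sigma$ in absolute value. Modulo $\tau$, therefore, $A$ and $A+z$ are within $2\delta\sigma$ of $\sigma\nu$, and they differ by $\zeta$. Furthermore

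$$|\sigma\nu|\le(\tfrac12-2\delta)\tau+\tfrac12\sigma .$$

Hence, on an open interval containing both reduced points, $V_l$ is the function

$$s\mapsto\frac{u}{2\sigma}\big[s^2-(s-\sigma\nu)^2\big],$$

which is affine with slope $u\nu$. It follows that $V_l'(A)=V_l'(A+z)=u\nu$ and $V_l(A+z)-V_l(A)=u\nu\zeta$. Summing over the levels gives (4.9). ∎

**Proof of Proposition 5:** For each $w\in E_0$, the set of $\theta\in[0,1]$ for which some $\mu_i(w)-\theta$ is not regular has measure $O(\delta_1)$. The function $\mu$ is Borel. By Fubini's theorem we can fix $\theta$ so that all these numbers are regular on a set $E\subset E_0$ whose complement in $I$ has measure $O(\delta_1)$.

By (4.3) and Proposition 6, the $i$th entry of $W_l$ has an expansion in base $1/\delta_l$ of bounded length:

$$W_l^i=\sum_{e=3}^{e_0}T_l^{ie},\qquad T_l^{ie}=m_l^{ie}\,\delta_l^{\,e}\sigma_l,\qquad |m_l^{ie}|\le1/\delta_l .$$

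Here $e_0=kb(R+1)$, and the integers $m_l^{ie}$ depend only on the cube. For each pair $(i,e)$, take $\Lambda^{ie}$ and $\psi^{ie}$ from Proposition 7 with $u_l=\delta_l^{\,e}\sigma_l$. The numbers $z_l^{ie}=m_l^{ie}\tau_l$ are bounded by $\delta_l\gamma_l$. By (A), their sum $z^{ie}$ is an $O(\delta_1)$-Lipschitz function of $\xi$.

On $E$ define

$$\omega_l=\sum_{i,e}T_l^{ie}\big(\mu_i-\langle\mu_i-\theta\rangle_{\rho_l}-\tfrac12z_l^{ie}\big).$$

By regularity and (4.7), the multiple of $\rho_l$ nearest to $\mu_i-\theta$ is constant on $Q\cap E$. So $\omega_l$ depends only on $Q$. Set it equal to zero on cubes that miss $E$. By (4.8),

$$\omega_l=O(\delta^2\sigma\rho)=O(\delta^2\tau^2)=O(\delta\gamma^2).$$

Thus (B) supplies a function $\Theta$ for these numbers.

Now regard $W,\mu,\xi,z^{ie},A^{ie}$ as independent variables. Let $L$ be

$$\Pi(w,W)-\mu\cdot W+\sum_{i,e}\Lambda^{ie}(\mu_i-\theta,z^{ie},A^{ie})+\Theta(\xi),$$

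plus the commands for $\xi$ as a function of $w$, for each $z^{ie}$ as a function of $\xi$, and for each $A^{ie}=\psi^{ie}(\mu_i+z^{ie}-\theta)$. This is a ridge Lagrangian, with $W$ among the $y$ and $\mu$ among the $\lambda$. Its pattern depends only on $d$ and $\alpha$. Its curvature is $O(\delta_1)$.

For $w\in E$, give the variables the values constructed above, and set the multipliers of all commands to zero. By (i), the commands then contribute nothing to $L$ or to its gradient. The derivative in $W$ vanishes by the definition of $\mu$. The derivative in $\mu_i$ is $-W^i+\sum_{e,l}T_l^{ie}=0$. The derivatives in $z^{ie}$ and $A^{ie}$ vanish by (4.9), and the derivative in $\xi$ vanishes by (B). The value is

$$g(w)-\mu\cdot W+\sum_{i,e,l}T_l^{ie}\big(\langle\mu_i-\theta\rangle_{\rho_l}+\tfrac12z_l^{ie}\big)+\sum_l\omega_l=g(w).$$

So $L$ realizes $g$ on $E$. Add the Lagrangians for the residue classes of levels, and apply Proposition 1. The exceptional set has measure $O(\rho_*^{1/k})$, so $c_2=1/(2k)$ will do. ∎

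**Proof of Theorem 1:** Take $G$ and $h$ from Proposition 2, and apply Proposition 4 with exponent $\alpha/2$. Considering separately distances below and above $1/N_J$, we get from (3.3)

$$[h_J]_{\alpha/4}\le 2C^{J+1}N_J^{-\alpha/4}.$$

For large $J$, this and (3.3) show that $h_J$ satisfies the hypothesis of Proposition 5, with exponent $\alpha/4$ and $\rho_*=1/N_J$. Add the two value functions, multiply by $c$, and add $G$. The result $p$ is strongly convex and has finite differentiable costs. Its size is $n_0J$ plus a constant. It equals $F$ on $K'$ outside a set of measure at most $\eta'=N_J^{-c_2}$.

Every ball in $K'$ of radius $s=C(\eta')^{1/d}$ contains a point of equality. For small $s$, a point $w$ within $2s$ of $K$ thus lies in the convex hull of points of equality at distance $O(s)$, one in each orthant about $w$. By convexity, $p(w)\le F(w)+O(s)$, with a constant now depending on $F$. For $w\in K$, choose a point of equality $w'$ within $s$. Then

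$$p(w)\ge2p(w')-p(2w'-w)\ge F(w)-O(s).$$

Hence (a) and (b) hold once $\eta'$ is at most a small constant times $\eta^d$. Since $N_J\ge2^{\vartheta^J}$, it suffices to take $J=\log\log(1/\eta)/\log\vartheta+O(1)$. This gives (c). ∎

Equality of values carries over to optimal solutions. At almost every point where $p=F$, we also have $\nabla p=\nabla F$, and $\nabla F$ is Lipschitz on $K$. So for all $v\in\nabla F(K)$ outside a set of measure $O(\eta)$, the monotropic problem of minimizing $p(w)-v\cdot w$ has the same optimal $w$ and the same value as the problem of minimizing $F(w)-v\cdot w$ over $K$.

## 5. THE ORDER OF SMOOTHNESS CANNOT BE LOWERED

No bound has been placed on the matrices or costs in (P), so it is not immediate that value functions can be counted. The equilibrium conditions of [8] provide the missing normalization.

For a cube $D$, let $2D$ be the concentric cube of twice the side. Let $\mathcal P(n,D,M)$ consist of the value functions of size at most $n$ with $|p|\le M$ on $2D$.

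**Proposition 8:** *For $0<\varepsilon<\frac12$, the class $\mathcal P(n,D,M)$ can be covered, in the uniform norm on $D$, by*

$$\exp\big(Cn^3\varepsilon^{-1/2}\log(n/\varepsilon)\big)$$

*balls of radius $\varepsilon$. The constant depends only on $d$, $D$ and $M$.*

**Proof:** Members of the class are convex, and hence uniformly Lipschitz on $D$. Let $Z$ be a grid in $D$ of mesh $\varepsilon$. For each $w$ in $Z$, and each vertex $w$ of $2D$, choose an $\varepsilon$-optimal solution of (P). Replace $f_j$ by its linear interpolant $\hat f_j$ at the $j$th coordinates of these solutions, with value $+\infty$ outside their range. The new value $\hat p$ satisfies $\hat p\ge p$ everywhere and $\hat p\le p+\varepsilon$ at the chosen points. In particular, $|\hat p|\le M+1$ on $2D$.

The new program is piecewise linear. By linear programming duality, for each $w\in Z$ there are

$$x(w)\in Bw+\mathcal C,\qquad v(w)\in\mathcal C^\perp,\qquad v_j(w)\in\partial\hat f_j(x_j(w)).$$

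The vector $B^Tv(w)$ is a subgradient of $\hat p$ at $w$, and is therefore bounded. Taking differences between any two points of $Z$, we have

$$\sum_j\Delta x_j\,\Delta v_j=\Delta w\cdot B^T\Delta v\le C .$$

Every term on the left is nonnegative. For each $j$, then, the points $(x_j(w),v_j(w))$ form a monotone chain in a rectangle of area at most $C$.

Divide that rectangle into $m^2$ equal cells, where $m=\lceil(n/\varepsilon)^{1/2}\rceil$. The chain occupies at most $2m$ cells. Keep its first and last point in each, and interpolate $\hat f_j$ at the abscissas kept. This does not decrease $\hat f_j$ anywhere, and it increases $\hat f_j(x_j(w))$ by at most the area of one cell. We obtain a program with at most $4m$ breakpoints per cost, whose value $\tilde p$ is within $C\varepsilon$ of $p$ on $Z$.

Such a program is described by $q=O(nm+n^2)$ real parameters. The inequality $\tilde p(w)\le t$ holds exactly when, for some choice of one piece of each cost, a certain linear system of dimensions $O(n)$ is feasible. Its entries are affine in the parameters. By Farkas' lemma and Cramer's rule, feasibility is determined by the signs of the minors of the augmented matrix.

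Let $w$ run over $Z$, and let $t$ run over the multiples of $\varepsilon$ in a suitable bounded interval. The number $S$ of minors involved satisfies $\log S=O(n\log(n/\varepsilon))$, and their degrees are $O(n)$. Warren's bound, in the form that allows zero signs [7], [11], says that $S$ polynomials of degree at most $e\ge1$ in $q$ variables have at most $(CeS)^q$ sign patterns. Two functions $p$ that lead to the same sign pattern differ by $O(\varepsilon)$ on $Z$, and hence on $D$. Rescaling $\varepsilon$ finishes the proof. ∎

**Theorem 2:** *Let $d\ge2$ and $0<\alpha<1$. There are a strongly convex $F\in C^{2d-1,\alpha}(I)$, a constant $c>0$, and a sequence $\varepsilon_l\to0$ such that*

(a) *every value function of finite size agrees with $F$ only on a set of measure zero;*

(b) *every value function within $\varepsilon_l$ of $F$ throughout $I$ has size greater than $\varepsilon_l^{-c}$.*

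**Proof:** Put $r=2d-1+\alpha$, and choose $s$ with $r<s<2d$. Choose $c>0$ with $3c+\frac12<d/s$. Let $\rho_l=2^{-2^l}$ and $\varepsilon_l=\rho_l^s$. Take a smooth function $b$ that is positive on the open unit cube and zero elsewhere. Define

$$F(w)=|w|^2+c'\sum_l2^{-l}\rho_l^r\sum_QX_Q\,b\big((w-w_Q)/\rho_l\big).$$

Here $Q$ runs over the dyadic cubes of side $\rho_l$ in $I$, and the $X_Q$ are independent and uniform on $[0,1]$. For small $c'$, every such $F$ is strongly convex and of class $C^{2d-1,\alpha}$. It differs by at most $\varepsilon_l$ from its truncation $F_l$ after level $l$.

Fix a rational cube $D\subset I$ and positive rationals $M$ and $a$. Let $\mathcal E_l$ be the event that some member of $\mathcal P(\varepsilon_l^{-c},D,M)$ is within $\varepsilon_l$ of $F$ on a subset of $D$ of measure at least $a$. By Proposition 8 and the choice of $c$, this class has an $\varepsilon_l$-net with $\exp(o(\rho_l^{-d}))$ members. On $\mathcal E_l$, some member $g$ of the net is within $3\varepsilon_l$ of $F_l$ on a set of measure at least $a$.

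Fix $g$, and condition on the levels before $l$. Let $Y_Q$ be the fraction of $Q$ consisting of points of $D$ where $|F_l-g|\le3\varepsilon_l$. The $Y_Q$ are independent. Their expectations are at most

$$\pi_l=\int_I\min\Big\{1,\ \frac{6\cdot2^l\rho_l^{\,s-r}}{c'\,b(t)}\Big\}\,dt,$$

which tends to zero. If the average of the $Y_Q$ is at least $a$, then a fraction at least $a/2$ of them are at least $a/2$. By Markov's inequality and a union bound, this has probability at most

$$2^{\rho_l^{-d}}(2\pi_l/a)^{a\rho_l^{-d}/2},$$

which is at most $\exp(-\rho_l^{-d})$ for large $l$. Summing over the net, we see that $\mathcal E_l$ is contained in an event of summable probability. By the Borel–Cantelli lemma, we can fix $F$ so that, for every $D$, $M$ and $a$, only finitely many $\mathcal E_l$ occur.

Suppose a value function $p$ equals $F$ on a set of positive measure. The boundary of its convex domain is null, so $p$ is finite at an interior point of that domain. It is therefore locally bounded throughout the interior. Some rational cube $D\subset I$ meets the set of equality in positive measure and has $p$ bounded on $2D$. For suitable $M$ and $a$, the event $\mathcal E_l$ then occurs for all large $l$. This contradiction proves (a).

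For (b), take $D=[\frac14,\frac34]^d$, $a=2^{-d}$ and $M\ge\max_I|F|+1$, and discard finitely many terms of the sequence. ∎
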